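\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eqdef}{\triangleq}

\title{A Short Proof of Growth Optimality under CVaR Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uziel and El-Yaniv proposed a nearest-neighbor strategy, CANN, for maximizing wealth in a stationary and ergodic market under a bound $\gamma$ on conditional value at risk (CVaR). We give a short proof that CANN meets the bound and attains their optimal value. One midpoint inequality for the logarithm gives both conclusions, and the Lagrange multiplier need not be unique. Their universality theorem also asserts that no strategy with \emph{average} CVaR at most $\gamma$ grows faster. This assertion is false in general. We prove that it holds exactly when the multiplier can be taken to be non-random, and that a small modification of CANN satisfies it without this restriction.
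\end{abstract}

\section{Introduction}

An investor cares about how fast her wealth grows and about how much she may lose on a bad day. The classical theory of online portfolio selection \cite{Cover} treats the first concern. Against an adversarial market there are impossibility results for treating both \cite{EKW,MTY}, which makes stationary and ergodic markets a natural setting. Without a risk constraint, the best growth rate in such markets is known \cite{AC,Algoet}, and Gy\"orfi, Udina and Walk \cite{GUW} attain it by aggregating nearest-neighbor experts.

Uziel and El-Yaniv \cite{UE} added a CVaR constraint. Their main result, Theorem~3 of \cite{UE}, says that the \emph{CVaR-Adjusted Nearest Neighbor} strategy (CANN) is $\gamma$-universal. It combines three claims: CANN meets the risk bound, its average loss converges to a value $\cW^*$, and no strategy meeting the bound improves on $\cW^*$. The proof is outlined in \cite{UE} and deferred to a supplement that we have not seen. The same method is worked out for histogram experts in \cite{MHA}, and we know of no other proof. It follows the experts' saddle points through three nested limits, using a minimax theorem, a measurable selection theorem, a closed-graph lemma, and an auxiliary submartingale and supermartingale. It also assumes that the optimal multiplier is unique.

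We prove the first two claims, for the same algorithm, without these ingredients. We never ask whether a saddle point converges. It is enough that some expert estimates the Lagrangian well on average. The regret bounds then make a certain duality gap small, and the curvature of the logarithm forces the daily return of CANN to be close to that of the optimal feasible portfolio. Growth and risk are both read off from this.

The third claim needs a correction, because $\cW^*$ constrains risk on each day while competitors are constrained only on average. It holds against competitors who cannot save unused risk for later. It holds against all competitors exactly when the multiplier can be chosen independently of the past. So we prove the theorem of \cite{UE} in every market in which it is true. Section~\ref{sec:average} gives a market in which it is false, and a variant of CANN for which it is always true.

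Several ideas are borrowed. Lemma~\ref{lem:nn} follows the route of \cite{GUW} (see also \cite{BP}), and Lemma~\ref{lem:regret} is the bound of Kalnishkan and Vyugin \cite{KV}; we prove both in full. Chaining the regret bounds of two players is standard \cite{FS} and underlies the design of CANN. That curvature drives no-regret players to equilibrium is known for strongly convex-concave games \cite[Section~3.2]{APFS}. Our variant uses a slowly moving multiplier, as in \cite{Neely,BLM}.

\section{The Portfolio Selection Game}

We use the model of \cite{UE}. The market vectors $X_t$, $t\in\mathbb{Z}$, form a stationary and ergodic process in a compact set $\mathcal{X}\subseteq[1-B,1+B]^n$. The interest rate is $r>0$ and the leverage is $L$. A portfolio is a point of $\cB'\eqdef\{b\in\mathbb{R}_+^{2n+1}:\sum_i b_i=L\}$, whose coordinates are the cash, long and short positions. With $x'\eqdef(1+r,x_1,2-x_1+r,\ldots,x_n,2-x_n+r)$, its return and loss are
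\[
\rho(b,x)\eqdef\langle b,x'\rangle-(L-1)(1+r),\qquad \omega(b,x)\eqdef-\log\rho(b,x).
\]
As in \cite{UE}, we assume $|\omega|\le M$ on $\cB'\times\mathcal{X}$ for some $M$; this is automatic if $L(B+r)<1+r$. A strategy chooses $b_t$ as a measurable function of $X_1^{t-1}\eqdef(X_1,\ldots,X_{t-1})$. Its growth rate over $T$ days is $-\frac1T\sum_{t=1}^T\omega(b_t,X_t)$.

All our statements concern long-run averages, so we write
\[
a_t\preceq a_t'\quad\text{if}\quad\limsup_{T\to\infty}\frac1T\sum_{t=1}^T(a_t-a_t')\le0\quad\text{a.s.},
\]
and $a_t\approx a_t'$ if this holds in both directions. Both relations are transitive. Let $\theta$ be the left shift, $P_0$ the conditional law of $X_0$ given $X_{-\infty}^{-1}$, and $P_t\eqdef P_0\circ\theta^t$ the conditional law of $X_t$ given $X_{-\infty}^{t-1}$. We use three classical facts.

\begin{itemize}
\item[(E)] \emph{The ergodic theorem, in Breiman's form} \cite{Breiman}. If $f_t$ are uniformly bounded functions of the process and $f_t\to f$ a.s., then $f_t\circ\theta^t\approx\E f$.
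\item[(M)] \emph{The strong law for bounded martingale differences.} If $f_t(x)$ are uniformly bounded measurable functions of $x$ and $X_{-\infty}^{t-1}$, then $f_t(X_t)\approx\int f_t\,dP_t$.
\item[(W)] \emph{Weak convergence} on a compact metric space can be tested on countably many continuous functions. Hence, by martingale convergence, the law of $X_0$ given $X_{-k}^{-1}$ tends weakly to $P_0$ a.s. Also, if $F$ is continuous on a product of compact metric spaces and $Q_j\to Q$ weakly, then $\int F(z,\cdot)\,dQ_j\to\int F(z,\cdot)\,dQ$ uniformly in $z$, by equicontinuity.
\end{itemize}

\section{Measuring Risk}

Fix $\alpha\in(0,1)$ and $\gamma>0$. For $y=(b,c)\in\cB\eqdef\cB'\times[-M,M]$ and a law $Q$ on $\mathcal{X}$, put
\begin{gather*}
g(y,x)\eqdef c+\frac{(\omega(b,x)-c)^+}{1-\alpha}-\gamma,\\
U_Q(b)\eqdef\int\omega(b,\cdot)\,dQ,\qquad G_Q(y)\eqdef\int g(y,\cdot)\,dQ .
\end{gather*}
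The functions $\omega$ and $g$ are continuous, and convex in $y$. CVaR is given by the formula of Rockafellar and Uryasev \cite{RU},\footnote{Some displays of \cite{UE} write this loss as $-\log\langle b,x\rangle$. We use $\omega$ throughout, as their algorithm does.}
\[
\CVaR_Q(b)\eqdef\gamma+\min_{c}G_Q(b,c).
\]
The minimum over $\mathbb{R}$ is attained in $[-M,M]$, since $G_Q(b,\cdot)$ decreases to the left of this interval and increases to its right.

\begin{defn}[Risk bounds]\label{def:bounded}
Let $P_t'$ be the law of $X_t$ given $X_1^{t-1}$. A strategy is \emph{$\gamma$-bounded} if $\CVaR_{P_t'}(b_t)\preceq\gamma$, and \emph{strongly $\gamma$-bounded} if $(\CVaR_{P_t'}(b_t)-\gamma)^+\approx0$. A $\gamma$-bounded strategy is \emph{$\gamma$-universal} if $\omega(b_t,X_t)\preceq\omega(b_t',X_t)$ for every $\gamma$-bounded strategy $(b_t')$.
\end{defn}

The first and third notions are those of \cite{UE}. The second implies the first, and does not let safe days offset risky ones. By (W) and (E), $\max_y|G_{P_t'}(y)-G_{P_t}(y)|\approx0$. We may therefore replace $P_t'$ by $P_t$ in Definition~\ref{def:bounded}, and we do so from now on.

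\section{Optimality of $\cW^*$ and $\cW^\circ$}

Define the one-day optimal value, the Lagrangian and the dual function by
\begin{gather*}
V_Q\eqdef\min\{U_Q(b):(b,c)\in\cB,\ G_Q(b,c)\le0\},\\
\cL_Q(y,\lambda)\eqdef U_Q(b)+\lambda G_Q(y),\qquad D_Q(\lambda)\eqdef\min_{y\in\cB}\cL_Q(y,\lambda).
\end{gather*}
We abbreviate the subscript $P_t$ to $t$. Any minimizer $y^*=(b^*,c^*)$ in the definition of $V_Q$ satisfies
\begin{equation}\label{eq:feas}
\cL_Q(y^*,\lambda)\le V_Q\qquad\text{for all }\lambda\ge0.
\end{equation}
Holding only cash, with $c=0$, gives $U_Q<0$ and $G_Q=-\gamma$. A convex program with a finite value and a strictly feasible point has no duality gap, and its dual optimum is attained \cite[Section~8.6]{Luenberger}. Thus $V_Q=\max_{\lambda\ge0}D_Q(\lambda)$. We call any maximizer a \emph{multiplier} of $Q$. Since $D_Q(0)\ge-M$ and $D_Q(\lambda)\le-\lambda\gamma$, all multipliers lie in $[0,M/\gamma]$. In particular $V_Q$ is continuous in $Q$, by (W). Set
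\[
\cW^*\eqdef\E V_0=\E\max_{\lambda\ge0}D_0(\lambda),\qquad \cW^\circ\eqdef\max_{\lambda\ge0}\E D_0(\lambda).
\]
The first is the $\gamma$-feasible optimal value of \cite{UE}. By the same bounds on $D_Q$, the second is attained at some $\lambda^\circ\le M/\gamma$. We have $\cW^\circ\le\cW^*$, with equality if and only if some constant is a.s.\ a multiplier of $P_0$.

\begin{thm}[Lower bounds]\label{thm:lower}
Every strongly $\gamma$-bounded strategy satisfies $\cW^*\preceq\omega(b_t,X_t)$. Every $\gamma$-bounded strategy satisfies $\cW^\circ\preceq\omega(b_t,X_t)$.
\end{thm}

\begin{proof}
Minimizing over $c$ gives $D_t(\lambda)\le U_t(b_t)+\lambda(\CVaR_t(b_t)-\gamma)$ for all $\lambda\ge0$. For the first claim take a multiplier of $P_t$, so that $V_t\le U_t(b_t)+\frac M\gamma(\CVaR_t(b_t)-\gamma)^+$. For the second take $\lambda=\lambda^\circ$. Now average, using $V_t\approx\cW^*$ and $D_t(\lambda^\circ)\approx\cW^\circ$ from (E), and $U_t(b_t)\approx\omega(b_t,X_t)$ from (M).
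\end{proof}

\section{The CANN Investment Strategy}

Let $\Lambda\eqdef[0,\lmax]$. We require that $\Lambda$ a.s.\ contain a multiplier of $P_0$. The choice in \cite{UE} has this property, and so does any $\lmax\ge M/\gamma$. The instantaneous Lagrangian is $l(y,\lambda,x)\eqdef\omega(b,x)+\lambda g(y,x)$.

Fix numbers $p_h\in(0,1)$ with $p_h\to0$. There is an expert for each pair $e=(k,h)$ of positive integers. Write $Z_i\eqdef X_{i-k}^{i-1}$. On day $t$ the expert selects the $\lfloor p_ht\rfloor$ indices $k<i<t$ for which $Z_i$ is closest to $Z_t$ in Euclidean distance, breaking ties by recency. Let $Q_t^e$ be the empirical law of the corresponding $X_i$. On the finitely many days when this is undefined, let $Q_t^e$ be any fixed law. The expert forms
\[
\hat\cL_t^e(y,\lambda)\eqdef\cL_{Q_t^e}(y,\lambda)+(\|y\|^2-\lambda^2)\Big(\frac1t+\frac1h+\frac1k\Big)
\]
and predicts
\begin{equation}\label{eq:experts}
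y_t^e\eqdef\arg\min_{y\in\cB}\max_{\lambda\in\Lambda}\hat\cL_t^e(y,\lambda),\qquad
\lambda_t^e\eqdef\arg\max_{\lambda\in\Lambda}\min_{y\in\cB}\hat\cL_t^e(y,\lambda).
\end{equation}
The quadratic term makes these points unique, and hence continuous in $Q_t^e$. Algorithm~\ref{alg} aggregates them with the rates $\eta_1\eqdef1$ and $\eta_{t+1}\eqdef1/\sqrt t$.

\begin{algorithm}[ht]
\caption{CANN \cite{UE}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} prior weights $\beta_e>0$ with $\sum_e\beta_e=1$.
\For{$t=1,2,\ldots$}
\State $\lambda_t\gets$ the mean of the $\lambda_t^e$, with weights $\propto\beta_e\exp\big(\eta_t\sum_{i<t}l(y_i,\lambda_i^e,X_i)\big)$.
\State $y_t\gets$ the mean of the $y_t^e$, with weights $\propto\beta_e\exp\big(-\eta_t\sum_{i<t}l(y_i^e,\lambda_i,X_i)\big)$.
\State Write $y_t=(b_t,c_t)$, invest in $b_t$, and observe $X_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

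\begin{thm}[Universality of CANN]\label{thm:main}
Suppose that $\|X_1^k-w\|$ has a continuous distribution for every $k$ and every $w\in\mathbb{R}^{nk}$. Then, for every $\gamma>0$:
\begin{enumerate}
\item[(a)] CANN is strongly $\gamma$-bounded, hence $\gamma$-bounded, and
\[
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\omega(b_t,X_t)=\cW^*\quad\text{a.s.}
\]
No strongly $\gamma$-bounded strategy has a higher asymptotic growth rate.
\item[(b)] If some constant is a.s.\ a multiplier of $P_0$, then CANN is $\gamma$-universal.
\end{enumerate}
\end{thm}

If the unique multiplier $\lambda_\infty^*$ assumed in \cite{UE} is read as a single number, then (b) is their theorem. If it may depend on the past, the condition in (b) is necessary, as Section~\ref{sec:average} shows.

\section{Proof of Universality}

The first lemma is the key step. It bounds the error in growth and the excess risk together. Put
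\[
\varepsilon_Q(b)\eqdef\max\{|U_Q(b)-V_Q|,\ \CVaR_Q(b)-\gamma\},\qquad \kappa\eqdef\frac{(1-\alpha)^2}{4\cosh^2M}.
\]

\begin{lemma}[Midpoint inequality]\label{lem:mid}
For every law $Q$, every $y=(b,c)\in\cB$ and every $\lambda\ge0$,
\[
\kappa\,\varepsilon_Q(b)^2\le\cL_Q(y,\lambda)+V_Q-2D_Q(\lambda).
\]
\end{lemma}

\begin{proof}
Take $y^*$ as in (\ref{eq:feas}) and let $u(x)\eqdef\omega(b,x)-\omega(b^*,x)$. Since $\rho$ is affine in $b$,
\[
\omega(b,x)+\omega(b^*,x)-2\omega\Big(\frac{b+b^*}2,x\Big)=2\log\cosh\frac{u(x)}2\ge\frac{u(x)^2}{4\cosh^2M}.
\]
The inequality holds because $|u|\le2M$ and $(\log\cosh)''=\cosh^{-2}$. Integrating, and using the convexity of $G_Q$ and then (\ref{eq:feas}), we get
\begin{align*}
\frac{\int u^2\,dQ}{4\cosh^2M}&\le\cL_Q(y,\lambda)+\cL_Q(y^*,\lambda)-2\cL_Q\Big(\frac{y+y^*}2,\lambda\Big)\\
&\le\cL_Q(y,\lambda)+V_Q-2D_Q(\lambda).
\end{align*}
On the other hand, $|U_Q(b)-V_Q|\le\int|u|\,dQ$, and
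\[
\CVaR_Q(b)-\gamma\le G_Q(b,c^*)-G_Q(b^*,c^*)\le\frac1{1-\alpha}\int|u|\,dQ .
\]
Hence $(1-\alpha)^2\varepsilon_Q(b)^2\le\int u^2\,dQ$.
\end{proof}

The other two lemmas are the usual ones on estimation and aggregation. Let $\delta_t^e\eqdef\max_{\cB\times\Lambda}|\hat\cL_t^e-\cL_t|$.

\begin{lemma}[Estimation]\label{lem:nn}
Under the hypothesis of Theorem~\ref{thm:main}, there are constants $\Delta_e$ with $\delta_t^e\approx\Delta_e$ and $\inf_e\Delta_e=0$.
\end{lemma}

\begin{proof}
Fix $e=(k,h)$. The shifted estimate $\tilde Q_t\eqdef Q_t^e\circ\theta^{-t}$ uses the neighbors of $Z_0$ among the $Z_i$ with $k-t<i<0$. Let $\mu$ be the law of $Z_0$, and for continuous $f$ let $\psi_f(w)\eqdef\E[f(X_0)\mid Z_0=w]$. By the ergodic theorem for $\theta^{-1}$, the empirical law of these pairs $(Z_i,X_i)$ a.s.\ converges weakly to the law of $(Z_0,X_0)$. Spheres are $\mu$-null by hypothesis. So, on this single event,
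\begin{equation}\label{eq:balls}
\frac1t\sum_{k-t<i<0}\mathbf{1}_A(Z_i)f(X_i)\to\int_A\psi_f\,d\mu
\end{equation}
for all closed balls $A$ and all continuous $f$.

Let $A_h$ be the smallest closed ball centered at $Z_0$ with $\mu(A_h)=p_h$; it exists by the hypothesis. Order the indices by distance from $Z_0$, breaking ties as the expert does. The selected indices form an initial segment, and so do those with $Z_i\in A_h$. Both segments have length $p_ht+o(t)$, the second by (\ref{eq:balls}) with $f=1$. They therefore differ in $o(t)$ indices, and $\tilde Q_t$ a.s.\ converges weakly to the law $R_e$ given by
\[
\int f\,dR_e=\frac1{\mu(A_h)}\int_{A_h}\psi_f\,d\mu .
\]
By (W) and (E),
\[
\delta_t^e\approx\Delta_e\eqdef\E\max_{\cB\times\Lambda}\Big|\cL_{R_e}-\cL_0+(\|y\|^2-\lambda^2)\Big(\frac1h+\frac1k\Big)\Big| .
\]

As $h\to\infty$ the radius of $A_h$ a.s.\ tends to $0$, since $Z_0$ lies in the support of $\mu$. For any finite Borel measure on Euclidean space, the averages of a bounded Borel function over shrinking closed balls centered at $w$ tend to its value at $w$, for almost every $w$ \cite[Corollary~2.14]{Mattila}. So $R_e$ a.s.\ tends weakly to the law of $X_0$ given $X_{-k}^{-1}$, which in turn tends to $P_0$ as $k\to\infty$. By (W) and bounded convergence, $\lim_k\lim_h\Delta_{(k,h)}=0$.
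\end{proof}

\begin{lemma}[Aggregation, \cite{KV}]\label{lem:regret}
Let $f_t$ be continuous convex functions on a compact convex subset of Euclidean space, with $|f_t|\le K$. Let $z_t$ be the mean of points $z_t^e$ of this set, with weights proportional to $\beta_e\exp(-\eta_t\sum_{i<t}f_i(z_i^e))$. Then $f_t(z_t)\preceq f_t(z_t^e)$ for every $e$.
\end{lemma}

\begin{proof}
Put $\Phi_t(\eta)\eqdef-\frac1\eta\log\sum_e\beta_e\exp(-\eta\sum_{i\le t}f_i(z_i^e))$, so that $\Phi_0=0$. Hoeffding's lemma states that $\log\E\exp(-\eta\xi)\le-\eta\E\xi+\eta^2K^2/2$ when $|\xi|\le K$. With Jensen's inequality it gives
\[
f_t(z_t)\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+\eta_tK^2/2 .
\]
By the power mean inequality $\Phi_t$ is nonincreasing in $\eta$, so $\Phi_t(\eta_t)\le\Phi_t(\eta_{t+1})$. Summing,
\[
\sum_{t\le T}f_t(z_t)\le\Phi_T(\eta_T)+O(\sqrt T)\le\sum_{t\le T}f_t(z_t^e)+\frac{\log(1/\beta_e)}{\eta_T}+O(\sqrt T).\qedhere
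\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an expert $e$. Lemma~\ref{lem:regret}, applied to $-l(y_t,\cdot,X_t)$ and to $l(\cdot,\lambda_t,X_t)$, gives
$l(y_t,\lambda_t^e,X_t)\preceq l(y_t,\lambda_t,X_t)\preceq l(y_t^e,\lambda_t,X_t)$. By (M),
\begin{equation}\label{eq:chain}
\cL_t(y_t,\lambda_t^e)\preceq\cL_t(y_t^e,\lambda_t).
\end{equation}
On a given day $t$, let $y^*$ be optimal for $P_t$ and let $\lambda^*\in\Lambda$ be a multiplier of $P_t$. By (\ref{eq:experts}) and (\ref{eq:feas}),
\begin{align*}
\cL_t(y_t^e,\lambda_t)&\le\max_{\lambda\in\Lambda}\hat\cL_t^e(y^*,\lambda)+\delta_t^e\le V_t+2\delta_t^e,\\
D_t(\lambda_t^e)&\ge\min_{y\in\cB}\hat\cL_t^e(y,\lambda^*)-\delta_t^e\ge V_t-2\delta_t^e .
\end{align*}
Insert these bounds in Lemma~\ref{lem:mid}, taken at $(y_t,\lambda_t^e)$, and use (\ref{eq:chain}) and Lemma~\ref{lem:nn}:
\[
\kappa\,\varepsilon_t(b_t)^2\le\cL_t(y_t,\lambda_t^e)-\cL_t(y_t^e,\lambda_t)+6\delta_t^e\preceq6\Delta_e .
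\]
The left side does not depend on $e$, there are countably many experts, and $\inf_e\Delta_e=0$. Hence $\varepsilon_t(b_t)^2\approx0$, and $\varepsilon_t(b_t)\approx0$ by Cauchy--Schwarz. With (M) and (E), this yields
\[
(\CVaR_t(b_t)-\gamma)^+\approx0\qquad\text{and}\qquad\omega(b_t,X_t)\approx U_t(b_t)\approx V_t\approx\cW^* .
\]
Theorem~\ref{thm:lower} gives the last sentence of (a). It also gives (b), where $\cW^\circ=\cW^*$.
\end{proof}

\section{Averaged Risk Budgets}\label{sec:average}

The proof of Theorem~\ref{thm:main} is complete. This section explains why (b) needs its condition and how a change of algorithm removes it.

\paragraph{A counterexample.}
Take one stock and the parameters of the experiments in \cite{UE}: $B=0.4$, $r=0.000245$, $L=2.49$ and $\alpha=0.95$. Let $0.03\le\gamma<0.06$. Risky and calm days alternate, and a fair coin decides which come first. Given the coin, the $X_t$ are independent, with law $Q_1$ uniform on $[0.8,1.4]$ on risky days and $Q_2$ uniform on $[1.2,1.4]$ on calm days.

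This process is stationary and ergodic, being a function of an i.i.d.\ sequence and an independent clock of period two. Each $X_1^k$ has a density, so the continuity hypothesis holds. Any price below $1.2$ reveals the coin. Thus $P_t$ alternates between $Q_1$ and $Q_2$, and $\cW^*=(V_{Q_1}+V_{Q_2})/2$.

We claim that $V_{Q_1}>-0.08$. If $s$ is the long position minus the short position, then $\rho(b,x)\le1+r+s(x-1)$. Suppose $U_{Q_1}(b)\le-0.08$. From $\log\rho\le\rho-1$ we get $r+0.1s\ge0.08$, so $s\ge0.7$. Then $\rho\le0.94$, and so $\omega\ge0.06$, whenever $x\le0.9$. This event has probability $1/6>1-\alpha$. Hence $\CVaR_{Q_1}(b)\ge0.06>\gamma$, which proves the claim.

Now consider the strategy that holds cash until the coin is revealed and then plays as follows.
\begin{itemize}
\item On calm days it plays $(0,L,0)$. This maximizes the return at every $x\in[1.2,1.4]$ and has CVaR at most $-\log1.2$, so its expected loss is $V_{Q_2}$.
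\item On risky days it plays $(L-1,1,0)$, whose return is $x$. Its CVaR is at most $-\log0.8$, and its expected loss is $1-(1.4\log1.4-0.8\log0.8)/0.6<-0.082$.
\end{itemize}
Its long-run average CVaR is at most $-\frac12\log0.96<0.03$, so it is $\gamma$-bounded. Its average loss converges to a number below $\cW^*-0.001$, while that of CANN converges to $\cW^*$. So Theorems~2 and~3 of \cite{UE} both fail here. Requiring a unique multiplier for each past does not help. The negative of a multiplier of $Q_j$ is a subgradient of the convex function $\gamma\mapsto V_{Q_j}$, so the multipliers are unique for all but countably many $\gamma$.

\paragraph{A $\gamma$-universal variant.}
An averaged budget calls for the same price of risk on all days. Take $\lmax>M/\gamma$, and define CANN$^\circ$ by two changes to Algorithm~\ref{alg}. First, $\lambda_t$ aggregates only the two constants $0$ and $\lmax$, with equal priors. Second, once $\lambda_t$ is known, expert $e$ predicts $y_t^e\eqdef\arg\min_{y\in\cB}\hat\cL_t^e(y,\lambda_t)$.

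\begin{thm}[Universality of CANN$^\circ$]\label{thm:variant}
Under the continuity hypothesis of Theorem~\ref{thm:main}, for every $\gamma>0$, CANN$^\circ$ is $\gamma$-universal and its average loss converges a.s.\ to $\cW^\circ$. Consequently, CANN is $\gamma$-universal only if some constant is a.s.\ a multiplier of $P_0$.
\end{thm}

\begin{proof}
The experts now satisfy $\cL_t(y_t^e,\lambda_t)\le D_t(\lambda_t)+2\delta_t^e$. The argument for (\ref{eq:chain}), together with Lemma~\ref{lem:nn}, gives
\begin{equation}\label{eq:ends}
\cL_t(y_t,\lambda)\preceq D_t(\lambda_t)\qquad\text{for }\lambda\in\{0,\lmax\}.
\end{equation}
The multiplier $\lambda_t$ is a fixed Lipschitz (logistic) function of $\eta_t\sum_{i<t}g(y_i,X_i)$. Since $g$ is bounded, $\lambda_{t+1}-\lambda_t=O(t^{-1/2})$, and the functions $D_t$ share a Lipschitz constant. So for each fixed $N$, using (E) in the last step,
\[
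D_t(\lambda_t)\approx\frac1N\sum_{j=1}^ND_{t+j}(\lambda_{t+j})\approx\frac1N\sum_{j=1}^ND_{t+j}(\lambda_t)\preceq\E\max_{\lambda\in\Lambda}\frac1N\sum_{j=1}^ND_j(\lambda).
\]
By (E) and the common Lipschitz constant, the last average a.s.\ tends to $\E D_0(\lambda)$ uniformly on $\Lambda$ as $N\to\infty$. Hence $D_t(\lambda_t)\preceq\cW^\circ$.

Let $\bar U_T$ and $\bar G_T$ be the averages of $U_t(b_t)$ and $G_t(y_t)$ over $t\le T$. From (\ref{eq:ends}), and from $\cL_t(y_t,\lambda^\circ)\ge D_t(\lambda^\circ)\approx\cW^\circ$, we have a.s.
\[
\bar U_T+\lmax\bar G_T^+\le\cW^\circ+o(1),\qquad \bar U_T+\lambda^\circ\bar G_T^+\ge\cW^\circ-o(1).
\]
As $\lmax>\lambda^\circ$, it follows that $\bar G_T^+\to0$ and then $\bar U_T\to\cW^\circ$. Since $\CVaR_t(b_t)-\gamma\le G_t(y_t)$, the strategy is $\gamma$-bounded. By (M) its average loss tends to $\cW^\circ$, and by Theorem~\ref{thm:lower} it is $\gamma$-universal. Finally, if no constant is a.s.\ a multiplier, then $\cW^\circ<\cW^*$ and CANN$^\circ$ grows faster than CANN.
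\end{proof}

\section{Concluding Remarks}

CANN is optimal when the CVaR bound applies day by day, and CANN$^\circ$ is optimal when it applies on average. The two optimal values differ only in the order of a maximum and an expectation. The analysis of CANN is short because the logarithmic loss is strongly convex in the \emph{return}. The return is therefore stable even when the optimal portfolio, the threshold $c$ and the multiplier are not unique, and growth and CVaR depend on a portfolio only through its return. Like those of \cite{UE}, our guarantees are asymptotic. Rates would require, among other things, a quantitative form of Lemma~\ref{lem:nn}, and hence further assumptions on the market.

\end{document}
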